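\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Relu}{\mathrm{ReLU}}

\title{Neural Network Approximation of Refinable Functions\\ without Bit Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks approximate many rough but self-similar functions with exponential accuracy. For the refinable functions of wavelet theory and subdivision, this follows from a theorem of Daubechies, DeVore et al.: refining a continuous piecewise linear function $n$ times gives the output of a network of fixed width and depth $O(n)$. We give a short, self-contained proof of this theorem. It rests on the observation that refinement commutes with the map $(a,b)\mapsto\operatorname{median}\{a,b,0\}$ on pairs of functions supported in a common unit interval. The proof uses no binary digits, transition matrices, selectors or size estimates. The resulting network repeats a single two-layer block. Its depth is $2n+3$, its width is linear in the length of the mask and the number of breakpoints, and its weights do not depend on $n$.
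\end{abstract}

\section{Introduction}
\label{S:intro}

A basic problem in the approximation theory of neural networks is to identify the functions for which depth pays off; see the survey \cite{DHP}. Daubechies, DeVore, Dym, Faigenbaum-Golovin, Kovalsky, Lin, Park, Petrova and Sober \cite{DD} showed that univariate refinable functions are among them. The purpose of this paper is to give a simpler proof of their main theorem.

Write $t_+:=\Relu(t):=\max\{t,0\}$. As in \cite{DD,DHP}, the symbol $\Upsilon^{W,L}(\Relu;p,q)$ stands for the set of maps from $\R^p$ to $\R^q$ of the form
$$
A_L\circ\Relu\circ A_{L-1}\circ\cdots\circ\Relu\circ A_0,
$$
where the $A_i$ are affine, $\Relu$ acts on each coordinate, and each of the $L$ hidden layers has $W$ nodes. The width $W$ can be increased by adding zero nodes. When two networks are composed, the adjacent affine maps merge, so the depths add. A function on $\R$ is called CPwL if it is continuous and piecewise linear with finitely many breakpoints.

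A \emph{mask} $\bar c=(c_j)_{j=0}^N$ of real numbers defines the refinement operator
\begin{equation}
\label{defV}
Vf(x):=\sum_{j=0}^N c_jf(2x-j),\qquad x\in\R,
\end{equation}
and a function $\phi$ is \emph{refinable} if $V\phi=\phi$. Such functions underlie compactly supported wavelets \cite{D10} and subdivision schemes \cite{CDM}. They are usually obtained as limits of the iterates $V^ng$ of a CPwL function $g$. The result we prove is \cite[Theorem 1.1]{DD}, with explicit constants.

\begin{theorem}
\label{T:main}
Let $\bar c=(c_j)_{j=0}^N$ be an arbitrary mask, and let $g$ be a CPwL function with $m$ breakpoints that is zero outside $[0,N]$. Then, for all $n\ge1$,
\begin{equation}
\label{size}
V^ng\in\Upsilon^{W,2n+3}(\Relu;1,1),\qquad W:=\max\{12N+10,\ 6N+6+2m\}.
\end{equation}
In particular, $V^ng\in\Upsilon^{C',Cn}(\Relu;1,1)$ with $C'=W$ and $C=5$.
\end{theorem}

If $V^ng$ converges to $\phi$ at a geometric rate, it follows that networks of fixed width approximate $\phi$ with an error that decays exponentially in the depth. When the breakpoints of $g$ are integers, \eqref{size} gives width $12N+10$ and depth $2n+3$. The construction in \cite{DD} has width $N\max\{N+10,4N+3\}+2$ and depth $(8N-1)(4n+2)$ in this case.

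The proof in \cite{DD} starts from the cascade formula of Daubechies and Lagarias \cite{DL}, which expresses $V^ng(x)$ through a product of $n$ matrices selected by the binary digits of $x$. The digits are discontinuous in $x$, while network outputs are continuous. To get around this, the authors split $g$ into translates of small bumps, replace the doubling map by continuous substitutes, and keep track of the sets on which the substitutes are wrong. They then build a network for the required products and glue the results over unit intervals.

Several other proofs have appeared since, most of them in greater generality. Bolorkhuu and Gantumur realize the doubling map exactly on a polygonal loop \cite{BG1}. They also fold it into the tent map and select the branch by means of a Lipschitz estimate \cite{BG2}. Gantumur \cite{G1} switches between two charts of the circle and obtains weights bounded independently of $n$; this method is extended to lattices in \cite{GB}. Li and Wang \cite{LW} use selectors to treat masks that change with the level. The work closest in spirit to ours is Gantumur's periodization method \cite{G2}, which also avoids choosing a matrix at each step. As summarized in its abstract, on which we rely here, each step is a multiplication by a fixed matrix followed by a clipping that restores the support, and a two-pass evaluation avoids reversing the residual orbit of $x$.

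Our argument does not compute the orbit of $x$ under doubling, and it has nothing to select, clip or glue. Let $H$ be the vector of hat functions on the grid $\frac13\Z$ near $[0,N]$, and let $\mu(a,b)$ be the median of $a$, $b$ and $0$. We use two facts.
\begin{itemize}
\item $V^n$ commutes with $\mu$ on multiples of two neighboring hats (Lemma \ref{L:commute}).
\item Both $g$ and the components of $VH$ are linear combinations of hats and of such medians (Lemma \ref{L:rep}). Write these expressions as $g=\Phi_g(H)$ and $VH=\Psi(H)$.
\end{itemize}
Applying $V^n$ to the two expressions gives $V^ng=\Phi_g(V^nH)$ and $V^{n+1}H=\Psi(V^nH)$. Hence
\begin{equation}
\label{formula}
V^ng=\Phi_g\circ\underbrace{\Psi\circ\cdots\circ\Psi}_{n\ \text{times}}\circ H,
\end{equation}
and the right side is the desired network.

The ingredients are classical. The function $\mu$ is the \emph{minmod} limiter from the numerical treatment of conservation laws \cite{LeV}. The expansion in the second fact is one step of the Faber--Schauder hierarchical basis, whose connection with ReLU networks is studied in \cite{HLX}. The usefulness of small supports, and of the fact that the arguments in \eqref{defV} differ by integers, is already visible in \cite{DD}. What is new, to our knowledge, is the use of the commutation relation to obtain the closed recursion behind \eqref{formula}.

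Section \ref{S:prelim} collects elementary facts, and Section \ref{S:main} proves Theorem \ref{T:main} without appeal to any outside result. Sections \ref{S:approx} and \ref{S:subdivision} record consequences for refinable functions and for more general subdivision rules.

\section{Preliminaries}
\label{S:prelim}

We describe here the three objects that enter the proof.

\subsection{The operator $V$}

For each $n\ge0$ there is a finitely supported real sequence $(c^{(n)}_j)_{j\in\Z}$ such that, for every $f:\R\to\R$,
\begin{equation}
\label{Vn}
V^nf(x)=\sum_{j\in\Z}c^{(n)}_jf(2^nx-j),\qquad x\in\R.
\end{equation}
This is clear for $n=0$, and replacing $f$ by $Vf$ gives the step from $n$ to $n+1$. The values of the coefficients will play no role. On vector valued functions, $V$ acts componentwise.

\subsection{Hat functions}
\label{SS:hats}

For $k\in\Z$, let
\begin{equation}
\label{hat}
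h_k(x):=(1-|3x-k|)_+=(3x-k+1)_+-2(3x-k)_++(3x-k-1)_+
\end{equation}
be the hat function with peak at $k/3$. We set
$$
J:=[-\tfrac13,N+\tfrac13],\qquad d:=3N+3,\qquad H:=(h_{-1},h_0,\dots,h_{3N+1}):\R\to\R^d.
$$
Thus $H$ lists the hats whose peaks lie in $J$, and \eqref{hat} shows that $H\in\Upsilon^{d+2,1}(\Relu;1,d)$.

The function $H$ vanishes outside $[-\frac23,N+\frac23]$. If $2x-j$ lies in this interval and $0\le j\le N$, then $x\in J$. Therefore the components of $VH$ are CPwL functions that vanish outside $J$. Their breakpoints lie in $\frac16\Z$.

\subsection{The minmod function}

Let $\mu(a,b):=\operatorname{median}\{a,b,0\}$, so that $\mu(a,b)=\min\{a,b\}$ when $a,b\ge0$. Multiplication by a real number either preserves or reverses order, and so it respects the median:
\begin{equation}
\label{hom}
\mu(\lambda a,\lambda b)=\lambda\mu(a,b)\qquad\text{for all }\lambda\in\R.
\end{equation}
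It matters that $\lambda$ may be negative, since the mask may have entries of both signs. Moreover,
\begin{equation}
\label{murelu}
\mu(a,b)=(\min\{a,b\})_+-(-\max\{a,b\})_+
=\big(a-(a-b)_+\big)_+-\big(-b-(a-b)_+\big)_+ .
\end{equation}

\begin{lemma}
\label{L:count}
Let $a_i,b_i$, $i=1,\dots,r$, be linear forms on $\R^p$. If every component of $F:\R^p\to\R^q$ is a linear combination of the coordinates $z_k$ and of the $r$ functions $\mu(a_i(z),b_i(z))$, then $F\in\Upsilon^{2p+2r,2}(\Relu;p,q)$.
\end{lemma}

\begin{proof}
The first layer holds the $2p$ values $(\pm z_k)_+$ and the $r$ values $(a_i(z)-b_i(z))_+$. Since $z_k=(z_k)_+-(-z_k)_+$, the second layer can hold the values $(\pm z_k)_+$ again and, for each $i$, the two terms on the right of \eqref{murelu}. The map $F$ is linear in these $2p+2r$ values.
\end{proof}

\section{Proof of the main theorem}
\label{S:main}

We begin with the observation on which the proof rests.

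\begin{lemma}
\label{L:commute}
If $u,v:\R\to\R$ vanish outside the same open interval $I$ of length one, then
$$
V^n\big(\mu(u,v)\big)=\mu(V^nu,V^nv),\qquad n\ge0.
$$
\end{lemma}

\begin{proof}
Fix $n$ and $x$. At most one of the points $2^nx-j$, $j\in\Z$, lies in $I$. By \eqref{Vn}, there are thus $\lambda,y\in\R$ such that $V^nf(x)=\lambda f(y)$ for every $f$ that vanishes outside $I$; if none of the points lies in $I$, take $\lambda=0$. This applies to $u$, $v$ and $\mu(u,v)$, and \eqref{hom} gives
\[
V^n\big(\mu(u,v)\big)(x)=\lambda\mu\big(u(y),v(y)\big)=\mu\big(\lambda u(y),\lambda v(y)\big)=\mu\big(V^nu(x),V^nv(x)\big).\qedhere
\]
\end{proof}

\subsection{The function $V^nf$ is a fixed function of $V^nH$}

Let $f$ be a CPwL function that vanishes outside $J$. Denote its breakpoints that are not in $\frac13\Z$ by
$$
\xi_i=\frac{k_i+\theta_i}{3},\qquad k_i\in\{-1,\dots,3N\},\quad 0<\theta_i<1,\quad i=1,\dots,r,
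$$
and let $\beta_i:=f'(\xi_i+)-f'(\xi_i-)$ be the jump of its slope at $\xi_i$. For $z=(z_{-1},\dots,z_{3N+1})\in\R^d$, define
\begin{equation}
\label{Phi}
\Phi_f(z):=\sum_{k=-1}^{3N+1}f(k/3)\,z_k-\frac13\sum_{i=1}^r\beta_i\,\mu\big(\theta_iz_{k_i},(1-\theta_i)z_{k_i+1}\big).
\end{equation}

\begin{lemma}
\label{L:rep}
For every such $f$ and every $n\ge0$, we have $V^nf=\Phi_f(V^nH)$ on $\R$.
\end{lemma}

\begin{proof}
We first take $n=0$. Since the hats are nonnegative,
$$
t_i:=\mu\big(\theta_ih_{k_i},(1-\theta_i)h_{k_i+1}\big)=\min\{\theta_ih_{k_i},(1-\theta_i)h_{k_i+1}\}.
$$
At $x=(k_i+s)/3$, this function equals $\min\{\theta_i(1-s),(1-\theta_i)s\}$ if $0<s<1$, and zero otherwise. So $t_i$ vanishes on $\frac13\Z$, and its only breakpoint off this grid is $\xi_i$, where its slope jumps by $-3$. It follows that the CPwL function
$$
f-\Phi_f(H)=f-\sum_{k=-1}^{3N+1}f(k/3)h_k+\frac13\sum_{i=1}^r\beta_it_i
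$$
vanishes on $\frac13\Z$ and has no breakpoint off $\frac13\Z$. Hence it is zero.

Now apply the linear operator $V^n$ to the identity $f=\Phi_f(H)$. Both $h_{k_i}$ and $h_{k_i+1}$ vanish outside the interval $\big(\frac{k_i-1}{3},\frac{k_i+2}{3}\big)$, which has length one; this is the reason for the mesh size $\frac13$. Lemma \ref{L:commute} gives
$$
V^nt_i=\mu\big(\theta_iV^nh_{k_i},(1-\theta_i)V^nh_{k_i+1}\big),
$$
and therefore $V^nf=\Phi_f(V^nH)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

By \S\ref{SS:hats}, Lemma \ref{L:rep} applies to each component $Vh_k$ of $VH$. With
$$
\Psi:=(\Phi_{Vh_{-1}},\dots,\Phi_{Vh_{3N+1}}):\R^d\to\R^d,
$$
it gives
$$
V^{n+1}H=V^n(VH)=\Psi(V^nH),\qquad n\ge0.
$$
The same lemma gives $V^ng=\Phi_g(V^nH)$. This proves \eqref{formula} on all of $\R$.

It remains to count nodes. The map $H$ takes one layer of width $d+2$. The map $\Phi_g$ involves at most $m$ medians, so by Lemma \ref{L:count} it takes two layers of width $2d+2m=6N+6+2m$. The breakpoints of $VH$ lie in $\frac16\Z$, so the components of $\Psi$ involve only the $d-1$ medians $\mu(z_k/2,z_{k+1}/2)$, $k=-1,\dots,3N$. Thus $\Psi$ takes two layers of width $4d-2=12N+10$. The composition \eqref{formula} has width $W$ and depth $1+2n+2$, which is \eqref{size}. Finally, $2n+3\le5n$, and the depth can be raised to exactly $5n$ by appending layers that compute $t=t_+-(-t)_+$. \hfill$\Box$

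\begin{remark}
The maps $H$, $\Psi$ and $\Phi_g$ do not depend on $n$. So all weights and biases of the networks \eqref{formula} belong to one finite set, determined by $\bar c$ and $g$. In particular, they are bounded independently of $n$, a property obtained by a different construction in \cite{G1}.
\end{remark}

\begin{remark}
The block $\Psi$ has a simple closed form. We have $Vh_k=\sum_{j=0}^Nc_jh_{k+3j}(2\,\cdot)$, and $\Phi_f$ is linear in $f$. Evaluating \eqref{Phi} for $f=h_\ell(2\,\cdot)$ gives
$$
\Psi(z)_k=\sum_{j=0}^Nc_jw_{k+3j},\qquad
w_{2i+1}:=2\mu(z_i,z_{i+1}),\quad
w_{2i}:=z_i-\mu(z_{i-1},z_i)-\mu(z_i,z_{i+1}).
$$
\end{remark}

\begin{remark}
The discontinuities that are the main obstacle in \cite{DD} appear here in the numbers $\lambda$ and $y$ from the proof of Lemma \ref{L:commute}, which jump as $x$ varies. The network never computes either of them. It holds only the products $\lambda h_k(y)=V^nh_k(x)$, and these are continuous in $x$.
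\end{remark}

\section{Approximation of refinable functions}
\label{S:approx}

The passage from the iterates to their limit is the same as in \cite[Section 4]{DD}. Let $\phi$ be refinable with mask $\bar c$. Assume that there are a CPwL function $\phi_0$ vanishing outside $[0,N]$ and constants $M>0$ and $0<\rho<1$ such that
\begin{equation}
\label{conv}
\|\phi-V^n\phi_0\|_{L_\infty(\R)}\le M\rho^n,\qquad n\ge1.
\end{equation}
This hypothesis is called admissibility in \cite{DD}. Conditions on the mask that ensure it can be found in \cite{CDM,DL}.

\begin{theorem}
Suppose that \eqref{conv} holds, and let $W$ be as in \eqref{size}, with $m$ the number of breakpoints of $\phi_0$. Then
$$
\inf\big\{\|\phi-S\|_{L_\infty(\R)}:\ S\in\Upsilon^{W,2n+3}(\Relu;1,1)\big\}\le M\rho^n,\qquad n\ge1.
$$
\end{theorem}

\begin{proof}
By Theorem \ref{T:main}, we may take $S=V^n\phi_0$.
\end{proof}

By \eqref{formula}, these approximants differ only in how often $\Psi$ is repeated. Each additional copy of this block multiplies the error bound by $\rho$.

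\section{Relation to nonstationary and affine subdivision}
\label{S:subdivision}

We close with two known extensions of Theorem \ref{T:main} whose scalar cases follow from the same argument.

First, let the mask change with the level, as in \cite{LW}. Let $V_1,V_2,\dots$ be operators of the form \eqref{defV} with a common $N$, let $\Psi_1,\Psi_2,\dots$ be their blocks, and put $P_n:=V_1\cdots V_n$, with $P_0$ the identity. The only property of $V^n$ used in Lemmas \ref{L:commute} and \ref{L:rep} is that it has the form \eqref{Vn}, and $P_n$ has this form too. Hence $P_{n+1}H=P_n(V_{n+1}H)=\Psi_{n+1}(P_nH)$, and for $g$ as in Theorem \ref{T:main},
$$
V_1\cdots V_ng=\Phi_g\circ\Psi_n\circ\cdots\circ\Psi_1\circ H\in\Upsilon^{W,2n+3}(\Relu;1,1).
$$

Second, consider the affine rule $g_0:=g$, $g_{n+1}:=Vg_n+f$ studied in \cite{BG2}, where $f$ is another CPwL function vanishing outside $[0,N]$. By Lemma \ref{L:rep},
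$$
g_n=V^ng+\sum_{i=0}^{n-1}V^if=\Phi_g(V^nH)+\sum_{i=0}^{n-1}\Phi_f(V^iH).
$$
To compute $g_n(x)$, start from $(H(x),0)\in\R^{d+1}$, apply the map $(z,s)\mapsto(\Psi(z),s+\Phi_f(z))$ a total of $n$ times, and output $s+\Phi_g(z)$. By Lemma \ref{L:count}, this is a network of depth $2n+3$ whose width depends only on $N$ and the numbers of breakpoints of $f$ and $g$. The backward replay of the orbit used in \cite{BG2} is not needed.

\end{document}
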